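# Quickest Change Detection for Multiple Gaussian Sequences When the Change Evades the Sampler

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent samples one of $M$ Gaussian streams per time step. At an unknown time a target appears and shifts the mean of the stream it occupies by $\mu$. The target sees the agent's past choices and observations, and it may hop between streams at a known maximum average rate $\beta$. We study the minimax detection delay to first order as the average run length $\gamma$ tends to infinity. We give a pursuit algorithm with constant cost per step and show that its coefficient of $\log\gamma$ is asymptotically optimal in two regimes. For weak signals ($\mu\to0$ with $M$ and $\beta/\mu^2$ fixed), we obtain the optimal coefficient in closed form. For many streams ($M\to\infty$ with $\mu$ fixed), there is a sharp transition at $\beta=\rho/M$, with $\rho=\rho(\mu)$ explicit, and the algorithm is optimal on both sides of it. Below the transition the delay is $2\log\gamma/[\mu^2(1-M\beta/\rho)]$ to leading order. Above it the delay has order $M^2\log\gamma$, and adaptive sampling gains only a constant factor over uniform sampling. A variant that does not know $\mu$ comes arbitrarily close to the same coefficient.

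## 1. INTRODUCTION

We study multi-stream quickest change detection when the source of the change tries to avoid being observed. Adaptive sampling works by finding the affected stream and staying on it. A target that notices this can move, which forces a new search. We ask how much mobility it takes to defeat adaptive sampling, and how the agent should respond.

Kartzman, Robinson and Hale [9] motivate their work by adversaries who evade detection. They allow an arbitrarily small unknown shift, and for a change at time zero their $\epsilon$-greedy rule comes within a factor $1/(1-\epsilon)$ of the single-stream delay. Decaying exploration removes that factor [8]. Related guarantees appear in [5, 7, 18, 19]. This literature shows that the sampling constraint is free to first order, but in all of these works the change stays where it first appears.

The closest works on moving changes are [16] and [4]. The first treats a worst-case path when every stream is observed. The second treats adaptive sampling over a fixed horizon, for signals that move at random and ignore the sampler. The adversary in [15] hides by choosing its amplitude in a single stream. Switching-regret bounds for bandits [1] suggest that hop rates near $1/M$ matter, but they do not determine detection delays.

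In this paper we solve the game between the sampler and a reactive target, to first order in $\log\gamma$, in the weak-signal limit and in the many-stream limit. With many streams, a target that hops about once every $M/\rho$ steps increases the delay by a factor of order $M^2$. A slower target increases it by only a constant factor.

Several ingredients are borrowed. Abandoning a stream when its evidence turns negative is the rule of [10, 19]. Keeping a posterior away from certainty is familiar from tracking experts [6]. Supporting lines and approachability come from repeated games [2, 3], and the final change of measure follows [11]. The main new steps are a scalar equation that tunes the agent's rule, and explicit potentials that control every sampling rule against a target that levels its own posterior.

## 2. PROBLEM FORMULATION

We first describe a single observation and then state the problem.

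### 2.1 Background

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, where $\mu\ne0$. Put
$$D=\mu^2/2,\qquad \chi=e^{\mu^2}-1,\qquad L=f_1(X)/f_0(X)=e^{\mu X-D}.$$
If the sampled stream holds the target with probability $p$, then $X$ has density $(1-p)f_0+pf_1$. We write $\mathsf E_p$ for expectation under this density. Its likelihood ratio against $f_0$ and the updated probability are
$$Z=1-p+pL,\qquad \hat p=pL/Z.$$
For a function $F$ on $[0,1]$, define
$$k(p)=\mathsf E_p[\log Z],\qquad KF(p)=\mathsf E_p[F(\hat p)].$$
Thus $k(p)$ is the expected evidence that the observation gives for the presence of a target.

### 2.2 Problem Statement

There are $M\ge2$ streams, indexed by $[M]$. At time $t$ the agent selects $A_t\in[M]$. After an unknown change-point $\nu\ge0$, the target occupies stream $S_t\in[M]$. Given the past and these choices, $X_t\sim f_1$ if $t>\nu$ and $A_t=S_t$, and $X_t\sim f_0$ otherwise.

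The two choices at time $t$ are simultaneous. Both players may use the earlier pairs $(A_s,X_s)$ and independent private randomness. The agent does not see the target's location, and $\mathcal F_t$ denotes the agent's information. A *hop* is a time $t\ge\nu+2$ with $S_t\ne S_{t-1}$. Given $\beta\in(0,1]$, a target strategy $S$ is *admissible* if it makes at most $\beta n$ hops in its first $n$ steps, for every $n$. We write $\mathbb E_{\nu,S}$ for the resulting expectation, and $\mathbb P_\infty,\mathbb E_\infty$ when there is no change.

**PROBLEM 1.** *Find a procedure $(\tau,A)$ with $\mathbb E_\infty[\tau]\ge\gamma$ that minimizes Pollak's delay [14] against the worst admissible target,*
$$\mathrm{CADD}(\tau,A)=\sup_{\nu,S}\mathbb E_{\nu,S}[\tau-\nu\mid\tau>\nu].$$

Let $\mathcal D(\gamma)$ be the infimum in Problem 1. The optimal information rates are
$$\underline I=\liminf_{\gamma\to\infty}\frac{\log\gamma}{\mathcal D(\gamma)},\qquad \overline I=\limsup_{\gamma\to\infty}\frac{\log\gamma}{\mathcal D(\gamma)}.$$
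Limits in $\mu$ or $M$ are always taken after this limit in $\gamma$. Our delay guarantees hold for Lorden's larger criterion [12],
$$\mathrm{WADD}(\tau,A)=\sup_{\nu,S}\operatorname{ess\,sup}\mathbb E_{\nu,S}[(\tau-\nu)^+\mid\mathcal F_\nu],$$
so the results below apply to both criteria.

## 3. ALGORITHM

The algorithm, which we call *Capped Pursuit*, takes a level $\gamma>1$, a cap $u\in[1/M,1]$ and an exploration probability $\epsilon\in[0,1]$. It stores one stream, one belief $q_t$ and one CUSUM statistic [13], with $T_0=0$. To *restart* is to draw the next stream uniformly from $[M]$ and set the belief to $1/M$.

The algorithm begins with a restart. At each time $t$ it does the following.

1. Sample $A_t$ and compute $L_t=e^{\mu X_t-D}$, $Z_t=1-q_t+q_tL_t$ and $r_t=q_tL_t/Z_t$.
2. Set $T_t=\max\{T_{t-1},0\}+\log Z_t$. Stop if $T_t\ge\log\gamma$.
3. If $r_t\le1/M$, restart. Otherwise restart with probability $\epsilon$. If there is no restart, set $A_{t+1}=A_t$ and $q_{t+1}=\min\{r_t,u\}$.

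The cap limits the evidence that the agent can lose when the target leaves.

## 4. MAIN RESULTS

We first tune the algorithm and bound its delay, and then give the matching converse results.

### 4.1 Statements of Results

Let $\lambda\ge0$ be a price per hop. Let $\mathcal C_\lambda$ be the set of convex, nondecreasing, $\lambda$-Lipschitz functions on $[0,1]$ that vanish on $[0,1/M]$. For continuous $F$, define
$$\mathcal T_\lambda F(p)=\min_{1/M\le q\le1}\{\lambda(p-q)^++k(q)+KF(q)\}.$$

**PROPOSITION 1.** *There is a unique number $G(\lambda)$ such that*
$$\mathcal T_\lambda F=F+G(\lambda)\tag{1}$$
*for some $F\in\mathcal C_\lambda$. It satisfies $D/M^2\le G(\lambda)\le D$, is concave and nondecreasing in $\lambda$, and is continuous in $(\lambda,\mu)$. The function $Q=k+KF$ is convex, and on $(0,1)$ it is differentiable with $Q'(q)\ge Dq$.*

PROOF. See Section 7.3. □

To tune the algorithm at price $\lambda$, let $u$ minimize $Q(q)-\lambda q$ over $[1/M,1]$. Take $\epsilon=0$ if $u>1/M$, and $\epsilon=1-\lambda/Q'(1/M)$ otherwise. Define
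$$I_*=\max_{\lambda\ge0}\{G(\lambda)-\beta\lambda\}\ \ge\ D/M^2.$$

**THEOREM 1.** *For all $M,\mu,\beta$, Capped Pursuit tuned at a maximizing $\lambda$ has $\mathbb E_\infty[\tau]\ge\gamma$. Its delay $d=\mathrm{WADD}$ is finite and satisfies*
$$I_*d\le\log\gamma+\log d+2\lambda+\mu^2.$$
*In particular, $I_*\le\underline I\le\overline I$.*

PROOF. See Section 7.3. □

Next we solve the game for weak signals and any number of streams.

**THEOREM 2.** *Fix $M\ge2$ and $b>0$, and let $\mu\to0$ with $\beta=bD$. Let $y>1$ be the unique solution of*
$$\frac1b=\frac{y-1}{M-1}+2\log y+(M-1)\Big(1-\frac1y\Big).\tag{2}$$
*Then $I_*/D$, $\underline I/D$ and $\overline I/D$ all converge to*
$$i_M(b)=\frac{b(y-1)}{M-1}.\tag{3}$$

PROOF. See Section 7.3. □

For a signal of any fixed size, define
$$\rho=\exp\Big(-2\sum_{n\ge1}\frac1n\Phi\big(-|\mu|\sqrt n/2\big)\Big),\tag{4}$$
where $\Phi$ is the standard normal distribution function.

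**THEOREM 3.** *Fix $\mu\ne0$, and let $M\to\infty$ with $M\beta/\rho\to\kappa\in[0,\infty]$.*

*(a) If $\kappa\le1$, then $I_*$, $\underline I$ and $\overline I$ all converge to $D(1-\kappa)$.*

*(b) If $\kappa>1$, then all three are $\Theta(M^{-2})$, and $\overline I/I_*=1+O(M^{-1/2})$.*

PROOF. See Section 7.3. □

The last two results reduce what each player needs to know.

**THEOREM 4.** *Fix $M$, $\beta$ and $\delta\in(0,1)$. There are procedures that do not depend on $\mu$, have $\mathbb E_\infty[\tau]\ge\gamma$, and satisfy, for every $\mu\ne0$,*
$$\limsup_{\gamma\to\infty}\frac{\mathrm{WADD}}{\log\gamma}\le\frac1{(1-\delta)I_*}.$$

**PROPOSITION 2.** *If $M\ge8\chi$ and $\beta\ge8/M$, then $\overline I\le32\chi(1+\chi)/M^2$. This holds even if the target's only feedback is whether its own stream has just been sampled.*

PROOFS. See Section 7.3. □

### 4.2 Discussion and Application of Results

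Theorem 3(a) says that each hop costs the agent about $MD/\rho$ nats. This equals $M/g(|\mu|)$, where $g$ is the overshoot function in the false alarm bound of [9].

That cost comes from the sampling constraint. If all streams were visible, a Markov mixture over paths [6] would lose at most $\log(M/\beta)$ nats per hop and $-\log(1-\beta)$ nats per step, beyond an initial $\log M$. These losses are negligible when $\beta$ has order $1/M$.

At price $\lambda=0$ the algorithm samples uniformly and has rate at least $D/M^2$. By Theorem 3(b), no sampling rule improves on this by more than a constant factor once $\kappa>1$. This includes $\epsilon$-greedy rules, UCB and Thompson sampling.

For weak signals, Theorem 2 describes the whole transition. Putting $b=\kappa/M$ in (2) and letting $M\to\infty$ gives
$$i_M(\kappa/M)\sim\begin{cases}1-\kappa,&0<\kappa<1,\\ 1/(2M\log M),&\kappa=1,\\ \kappa/\big((\kappa-1)M^2\big),&1<\kappa<\infty.\end{cases}$$

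## 5. NUMERICAL ILLUSTRATION

The table lists $1/i_M(b)$, the factor by which evasion multiplies the optimal delay for weak signals. The entries are rounded evaluations of (2) and (3), not simulations.

| $Mb$ | $\to0$ | 0.5 | 0.8 | 1 | 1.25 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $M=10$ | 1 | 5.0 | 18 | 29 | 41 | 61 | 100 |
| $M=100$ | 1 | 2.4 | 10 | 540 | 2300 | 5100 | 10000 |

## 6. CONCLUSION

We determined the first-order cost of evasion for weak signals and for many streams, and we located the hop rate at which adaptive sampling breaks down. We have not shown that $I_*=\overline I$ for fixed $M$ and $\mu$. For fixed $\mu$, we have not determined how fast the rate vanishes at $\kappa=1$. Adapting to an unknown $\beta$ is also left open.

## 7. APPENDIX

### 7.1 Basic Facts

**FACT 1.** *The operator $K$ preserves convexity. The function $k$ is convex, and $Dp^2\le k(p)\le\min\{\chi p^2,Dp\}$.*

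Indeed, $KF(p)=\mathsf E_0[ZF(pL/Z)]$ and $k(p)=\mathsf E_0[Z\log Z]$ have integrands that are convex in $p$ when $F$ is convex. The upper bounds follow from $\log Z\le Z-1$ and from convexity with $k(0)=0$, $k(1)=D$. The lower bound is the variational inequality for KL-divergence with test function $p\mu X$.

**FACT 2.** *Suppose the target's location has law $\pi$, stream $a$ is sampled, and $p=\pi_a$. The posterior is $\hat\pi_a=\hat p$ and $\hat\pi_m=\pi_m/Z$ for $m\ne a$. It satisfies $\mathsf E_p\hat\pi=\pi$ and*
$$\mathsf E_p\sum_m\hat\pi_m\log\hat\pi_m-\sum_m\pi_m\log\pi_m=Dp-k(p).$$

This follows by substituting $\mathsf E_p[\,\cdot\,]=\mathsf E_0[Z\,\cdot\,]$.

**FACT 3.** *Let $f'$ be Lipschitz on $[0,1]$, and let $f''$ be continuous near a compact set $P\subset[0,1]$. As $\mu\to0$, uniformly for $p\in P$,*
$$k(p)=Dp^2+o(D),\qquad Kf(p)-f(p)=Dp^2(1-p)^2f''(p)+o(D).$$

To see this, put $l=\log L$. Uniformly in $p$,
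$$\hat p-p=p(1-p)l+O(l^2),\qquad \log Z=pl+\tfrac12p(1-p)l^2+O(|l|^3).$$
Also $|\hat p-p|\le|l|$, $\mathsf E_pl=(2p-1)D$, $\mathsf E_pl^2=2D+D^2$ and $\mathsf E_p|l|^3=O(|\mu|^3)$. Apply Taylor's formula and $\mathsf E_p\hat p=p$.

**FACT 4** (Ladder identities, [17, Chapter VIII]). *For a random walk $\Sigma_n$ with $\Sigma_0=0$, let $\zeta=\inf\{n\ge1:\Sigma_n\le0\}$. Then*
$$\mathbb E\zeta=\exp\sum_{n\ge1}\frac{\mathbb P(\Sigma_n>0)}n,\qquad \mathbb P(\zeta=\infty)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(\Sigma_n\le0)}n\Big).$$

### 7.2 Supporting Lemmas

**LEMMA 1.** *Let $F$ and $\tilde F$ be continuous, with $\mathcal T_\lambda F=F+G$. Then*
$$\min(\mathcal T_\lambda\tilde F-\tilde F)\le G\le\max(\mathcal T_\lambda\tilde F-\tilde F).$$
*If $\tilde F\in\mathcal C_\lambda$, then $G\ge\min_{[1/M,1]}(k+K\tilde F-\tilde F)$.*

PROOF. The operator is monotone and commutes with adding constants. Evaluating at a maximum point and at a minimum point of $\tilde F-F$ gives the two bounds. The last claim follows from $\lambda(p-q)^++\tilde F(q)\ge\tilde F(p)$. □

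**LEMMA 2.** *Let $\Sigma_n$ have independent increments distributed as $\log L$ under $f_0$. Put $W=\exp(\max_{n\ge0}\Sigma_n)$ and $\varphi(w)=\mathbb E(w-W)^+$. Then $\varphi$ is convex, 1-Lipschitz and zero on $[0,1]$. Moreover, $\mathbb P(W\ge x)\le1/x$, and*
$$\mathsf E_0\varphi(wL)=\varphi(w)+\rho\qquad(w\ge1).$$

PROOF. The first claims hold because $W\ge1$. The tail bound is the maximal inequality for the martingale $e^{\Sigma_n}$.

Take $L$ under $f_0$ and independent of $W$. Then $\max\{1,WL\}$ has the law of $W$. The law of $1/L$ under $f_1$ is the law of $L$ under $f_0$. Hence, for $w\ge1$,
$$\mathsf E_0\varphi(wL)=\mathbb E\,\mathsf E_1(w-W/L)^+=\mathbb E(w-WL)^+=\varphi(w)+\mathbb E(1-WL)^+.$$
The chain $w\mapsto\max\{1,wL\}$ has the law of $W$ as its stationary law. Started from 1, it returns to 1 at time $\zeta$. The cycle formula therefore gives
$$\mathbb E(1-WL)^+=\frac{\mathbb E_{f_0}[1-e^{\Sigma_\zeta}]}{\mathbb E_{f_0}\zeta}=\frac{\mathbb P_{f_1}(\zeta=\infty)}{\mathbb E_{f_0}\zeta}.$$
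This equals (4) by Fact 4, since $\mathbb P_{f_0}(\Sigma_n>0)=\mathbb P_{f_1}(\Sigma_n\le0)=\Phi(-|\mu|\sqrt n/2)$. □

We now turn to the target. A *routine* is a target strategy that starts in a uniformly drawn stream and ignores the hop budget. For a routine, let $\pi_t$ be the conditional law of $S_t$ given the earlier pairs $(A_s,X_s)$, and put $p_t=\pi_t(A_t)$. Let $e_t$ be the conditional probability of $S_{t+1}\ne S_t$ given the pairs through time $t$. By Bayes' rule, $\pi_t$ and $e_t$ are functions of these pairs that do not depend on the sampling rule.

A routine *enforces* $(\lambda,G)$ if, uniformly over sampling rules,
$$\mathbb E\sum_{t=1}^n[k(p_t)+\lambda e_t]\le Gn+o(n).$$
The routine that never hops enforces $(\lambda,D)$ for every $\lambda$.

**LEMMA 3.** *Let $v\in[1/M,1)$. Let $f$ be continuous on $[0,1]$ and $C^1$ on $(0,1)$, and suppose that for some $s$,*
$$f'\ge s+\lambda\ \text{ on }(v,1),\qquad f'\le s\ \text{ on }\Big(0,\frac{1-v}{M-1}\Big).$$
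*Put $\Psi(\pi)=\sum_mf(\pi_m)$. Suppose that, whenever $\max_m\pi_m\le v$ and any stream $a$ is sampled,*
$$k(\pi_a)+\mathsf E_{\pi_a}\Psi(\hat\pi)-\Psi(\pi)\le G.\tag{5}$$
*Then some routine enforces $(\lambda,G)$.*

PROOF. After each observation the target computes $\hat\pi$. If no coordinate exceeds $v$, it stays. Otherwise it finds $w\le v$ such that
$$\pi'_m=\min\{\max\{\hat\pi_m,w\},v\}$$
sums to one, which is possible because $Mv\ge1$. From stream $m$ it hops with probability $(1-v/\hat\pi_m)^+$. It chooses the destination $j$ with probability proportional to $(w-\hat\pi_j)^+$.

The new location has conditional law $\pi'$, and $e_t=\sum_m(\hat\pi_m-v)^+$. If $e_t>0$, one coordinate of $\pi'$ equals $v$ and all are at least $w$, so $w\le(1-v)/(M-1)$. Thus mass $e_t$ is removed where $f'\ge s+\lambda$ and added where $f'\le s$. It follows that $\Psi(\pi')\le\Psi(\hat\pi)-\lambda e_t$. Combine this with (5) and sum over time, noting that $\Psi$ is bounded. □

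**LEMMA 4.** *Let $I\ge0$. If for every $\lambda\ge0$ some routine enforces $(\lambda,I+\beta\lambda)$, then $\overline I\le I$.*

PROOF. Fix $\delta\in(0,\beta/4)$. For a block of $n$ steps, define the vector
$$\xi=\Big(\sum_tk(p_t)-(I+2\delta)n,\ \ \sum_te_t-\beta n\Big).$$
We can fix $n\ge1/\delta$ and finitely many routines with the following property: for each $\alpha\in[0,\infty)^2$, one of them gives $\mathbb E\langle\alpha,\xi\rangle\le0$ under every sampling rule. If $\alpha_1=0$ or $\alpha_2/\alpha_1\ge D/\beta$, use the routine that never hops. Otherwise round $\alpha_2/\alpha_1$ down to a multiple $\lambda$ of $\delta$ and use the routine for that $\lambda$. Rounding costs at most $\delta n$, and the $o(n)$ term is at most $\delta n$ for large $n$.

*The target.* Given a large horizon $N$, the target stays in stream 1 for $t_0=\lceil3\delta N/\beta\rceil$ steps. It then plays successive blocks, each from a fresh uniform stream. Let $\Xi_j$ be the sum of the first $j$ block vectors. In block $j+1$ it uses the routine for $\alpha=\Xi_j^+$, the coordinatewise positive part. This choice is a function of the agent's data, so $p_t$ remains the agent's conditional probability of sampling the target. During the first $t_0$ steps that probability is $p_t=\mathbf 1\{A_t=1\}$.

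Since $|\Xi_{j+1}^+|^2\le|\Xi_j^++\xi_{j+1}|^2$ and $\xi$ is bounded, we have $\mathbb E|\Xi_j^+|^2=O(j)$. This and the estimates below are uniform over sampling rules and pre-change histories.

*Evidence.* The log-likelihood ratio of the $N$ observations against no change is $\sum_t\log(1-p_t+p_tL_t)$. It differs from $\sum_tk(p_t)$ by a martingale whose increments have bounded variance. With probability tending to one, it is therefore at most $I'N$, where
$$I'=I+3\delta+3\delta D/\beta.$$

*Budget.* The number of hops prescribed by a block's routine, minus that block's $\sum_te_t$, is a bounded martingale difference across blocks. Block starts add at most $\delta N+1$ hops. So the number of hops by any fixed time $t\in[t_0,N]$ is at most $\beta(t-t_0)+\delta N+o_P(N)$.

Apply this on a grid of spacing at most $\delta N$ and use monotonicity of the hop count. With probability tending to one, the count is at most $\beta(t-t_0)+3\delta N\le\beta t$ for all $t\in[t_0,N]$. Make the target admissible by freezing it as soon as a hop would exceed the budget. This changes the law of the $N$ observations by $o(1)$ in total variation.

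*Delay.* Let $\mathbb E_\infty\tau\ge\gamma$ and $N=\lfloor(1-\delta)\log\gamma/I'\rfloor$. Some $\nu\in\{0,N,2N,\dots\}$ with $\mathbb P_\infty(\tau>\nu)>0$ satisfies
$$\mathbb P_\infty(\tau\le\nu+N\mid\tau>\nu)\le N/\gamma.$$
Otherwise we would have $\mathbb E_\infty\tau<N\sum_{j\ge0}(1-N/\gamma)^j=\gamma$. Start the target at this $\nu$, and extend the sampling rule arbitrarily beyond $\tau$. A change of measure gives
$$\mathbb P_{\nu,S}(\tau\le\nu+N\mid\tau>\nu)\le e^{I'N}N/\gamma+o(1)=o(1).$$
Hence $\mathcal D(\gamma)\ge(1-o(1))N$, so $\overline I\le I'/(1-\delta)$. Let $\delta\to0$. □

The next lemma uses Proposition 1, whose proof needs only Fact 1 and Lemma 1.

**LEMMA 5.** *Fix $\mu$ and $C>0$. As $M\to\infty$, uniformly for $0\le\lambda\le C/M$, some routine enforces $(\lambda,\,G(\lambda)+O(M^{-5/2}))$.*

PROOF. Let $F,Q,u$ be as in Section 4.1. Since $Q'(q)\ge Dq$, we have $u\le\max\{1/M,\lambda/D\}=O(1/M)$. Put $\delta=M^{-3/2}$, $v=u+\delta$ and
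$$f(x)=\frac1\delta\int_0^\delta F(x-s)\,ds,$$
where $F$ is zero at negative arguments. By (6) below, $f'=0$ on $[0,1/M]$ and $f'=\lambda$ on $[v,1]$. Also $F-\lambda\delta\le f\le F$, and $f'$ is $(\lambda/\delta)$-Lipschitz. It remains to check (5). Write $p=\pi_a$, and take $M$ large enough that $v\le1/2$.

For $p\le u$, (6) gives $Q(p)-F(p)\le G(\lambda)$. For $u<p\le v$, the excess over $G(\lambda)$ is at most $\delta Q'(v)$. By convexity,
$$Q'(v)\le Q(2v)/v\le4\chi v+2\lambda=O(1/M).$$
Thus $k(p)+Kf(p)-f(p)\le G(\lambda)+O(M^{-5/2})$.

For $m\ne a$, the variable $\hat\pi_m$ has mean $\pi_m$ and variance
$$\pi_m^2\,\mathsf E_0[(Z-1)^2/Z]\le2\chi v^2\pi_m^2.$$
Since $\sum_m\pi_m^2\le v$, these coordinates add at most $(\lambda/\delta)\chi v^3=O(M^{-5/2})$ to (5). Apply Lemma 3 with $s=0$. □

### 7.3 Proofs of Main Results

**PROOF OF PROPOSITION 1.** The set $\mathcal C_\lambda$ is convex and compact in the uniform norm. For $F\in\mathcal C_\lambda$, both $k$ and $KF$ are continuous, convex, nonnegative and zero at 0. Hence they are nondecreasing. If $u$ minimizes $Q(q)-\lambda q$ on $[1/M,1]$, then
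$$\mathcal T_\lambda F(p)=\begin{cases}Q(1/M),&p\le1/M,\\ Q(p),&1/M\le p\le u,\\ Q(u)+\lambda(p-u),&p\ge u.\end{cases}\tag{6}$$
So $F\mapsto\mathcal T_\lambda F-Q(1/M)$ maps $\mathcal C_\lambda$ continuously into itself. Schauder's fixed point theorem gives (1).

Lemma 1 gives uniqueness of $G(\lambda)$. With $\tilde F=0$ it gives $k(1/M)\le G(\lambda)\le D$. The operator $\mathcal T_\lambda F$ is nondecreasing in $\lambda$ and jointly concave in $(\lambda,F)$. For fixed $F$ it is continuous in $(\lambda,\mu)$ in the uniform norm. Lemma 1 transfers these three properties to $G$.

Finally, fix $p\in(0,1)$. The variable $\hat p$ has no atoms, and $F$ has at most countably many kinks. So the convex integrands in Fact 1 are almost surely differentiable at $p$, and hence so are their expectations. Also $Q'(p)\ge k'(p)\ge k(p)/p\ge Dp$. □

**PROOF OF THEOREM 1.** *False alarms.* Put $V_0=0$ and $V_t=(1+V_{t-1})Z_t$. Under $\mathbb P_\infty$, $V_t-t$ is a martingale, and $V_t\ge e^{T_t}$ for $t\ge1$. Thus $\mathbb E_\infty[\tau\wedge n]\ge\gamma\,\mathbb P_\infty(\tau\le n)$, which gives $\mathbb E_\infty\tau\ge\gamma$.

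*Supporting lines.* Write $G=G(\lambda)$. For $r\in(0,1)$, let
$$\sigma_r(p)=F(r)+F'(r)(p-r),$$
using the right derivative. Its slope lies in $[0,\lambda]$, and $|\sigma_r|\le\lambda$ on $[0,1]$. For $q\in(0,1)$, let $\ell_q$ be the affine function with
$$\ell_q(i)=\mathsf E_i\big[\log(1-q+qL)+\sigma_{\hat q}(i)\big]-G,\qquad i\in\{0,1\}.\tag{7}$$
By Bayes' rule,
$$\ell_q(p)+G=\mathsf E_p\big[\log(1-q+qL)+\sigma_{\hat q}(\hat p)\big]\le k(p)+KF(p).$$
The inequality uses nonnegativity of KL-divergence and $\sigma_{\hat q}\le F$. It is an equality at $p=q$. Since $Q$ is differentiable, $\ell_q$ is the tangent to $Q-G$ at $q$.

Comparing with (1) and (6), we get $\ell_{1/M}(1/M)=0$ and
$$\sigma_r=0\quad(r<1/M),\qquad \sigma_r=(1-\epsilon)\,\ell_{\min\{r,u\}}\quad(r>1/M).\tag{8}$$
Here we use $Q'(u)=\lambda$ when $1/M<u<1$, and the definition of $\epsilon$ when $u=1/M$. The event $r_t=1/M$ has probability zero.

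*Drift.* Put $Y_t=\sigma_{r_t}(\mathbf 1\{S_t=A_t\})$, with the conventions $S_\nu=S_{\nu+1}$ and $Y_0=0$. Condition on the whole past and on $S_{t+1}$. A restart selects the target's stream with probability $1/M$, wherever the target is. By (7) and (8), the conditional mean of $\log Z_{t+1}+Y_{t+1}$ is therefore
$$G+\sigma_{r_t}(\mathbf 1\{S_{t+1}=A_t\})\ \ge\ G+Y_t-\lambda\mathbf 1\{S_{t+1}\ne S_t\}.\tag{9}$$
For the initial restart at $t=0$, the conditional mean is $G$.

*Delay.* Condition on $\mathcal F_\nu$, on the event $\tau>\nu$, and put $N=(\tau-\nu)\wedge n$. Summing (9) and using the hop budget gives
$$(G-\beta\lambda)\mathbb EN-2\lambda\le\mathbb E\sum_{t=\nu+1}^{\nu+N}\log Z_t\le\mathbb ET_{\nu+N}\le\log\gamma+\mathbb E\log Z_{\nu+N}.$$
Each $Z_t$ has conditional mean at most $e^{\mu^2}$. By Jensen's inequality,
$$\mathbb E\log Z_{\nu+N}\le\log\mathbb E\sum_{t=\nu+1}^{\nu+N}Z_t\le\mu^2+\log\mathbb EN.$$
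The resulting inequality bounds $\mathbb EN$ uniformly. Let $n\to\infty$ and take the supremum. □

**PROOF OF THEOREM 2.** For $1/M\le u<1$, define
$$\Lambda(u)=\int_{1/M}^u\frac{u^2-x^2}{x^2(1-x)^2}\,dx.$$
This function increases continuously from 0 to $\infty$. Differentiation shows that $u^2-b\Lambda(u)$ is maximized where
$$b\int_{1/M}^u\frac{dx}{x^2(1-x)^2}=1,$$
and that the maximum is $b\int_{1/M}^u(1-x)^{-2}dx$. The substitution $y=(M-1)u/(1-u)$ turns these into (2) and (3). Hence
$$i_M(b)=\max_u\{u^2-b\Lambda(u)\}.\tag{10}$$

*The agent's bound.* Fix $u\in(1/M,1)$ and $\delta>0$. Choose $F_1\in C^2[0,1]$ with $F_1(1/M)=0$, $F_1'(1/M)=\delta$ and
$$F_1''(x)=\frac{(u^2-x^2)^+}{x^2(1-x)^2}\qquad(1/M\le x<1).$$
To the left of $1/M$, let $F_1''$ fall to zero fast enough that $F_1'$ stays positive. Then $\tilde F=\max\{F_1,0\}$ lies in $\mathcal C_{\Lambda(u)+\delta}$ and equals $F_1$ on $[1/M,1]$. On that interval, Fact 3 gives
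$$k+K\tilde F-\tilde F\ge k+KF_1-F_1\ge Du^2-o(D).$$
By Lemma 1, $\liminf I_*/D\ge u^2-b(\Lambda(u)+\delta)$. By (10), $\liminf I_*/D\ge i_M(b)$.

*The target's bound.* Fix $u\in(1/M,1)$ and $0\le\lambda<\Lambda(u)$. We claim that some routine enforces $(\lambda,\,Du^2+o(D))$. Put
$$c=\frac{M^2u^2-1}{M-1},\qquad R(x)=u^2-x^2-cx(1-x).$$
The polynomial $R$ has degree at most two, with $R(0)>0$, $R(1/M)=0$ and $R(u)<0$. So $R\ge0$ on $[0,1/M]$ and $R\le0$ on $[1/M,u]$.

Let $h$ be the $C^1$ function that vanishes on $[0,1/M]$, is affine on $[u,1]$, and satisfies
$$h''(x)=\frac{R(x)}{x^2(1-x)^2}\qquad(1/M<x<u).$$
It is concave, and $h''$ is continuous on $[0,u)$. We apply Lemma 3 to
$$f(x)=cx\log x+h(x).$$
The derivative $f'$ is increasing on $(0,1/M]$ and on $[u,1]$, and
$$f'(u)-f'\Big(\frac{1-u}{M-1}\Big)=\int_{1/M}^u\frac{cx(1-x)+R(x)}{x^2(1-x)^2}\,dx=\Lambda(u).$$
By continuity, the slope conditions of Lemma 3 hold for some fixed $v\in(1/M,u)$.

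Now let $\max_m\pi_m\le v$ and $p=\pi_a$. For $m\ne a$, Jensen's inequality gives $\mathsf E_ph(\hat\pi_m)\le h(\pi_m)$. By Facts 2 and 3, the left side of (5) is at most
$$\begin{aligned}k(p)+c[Dp-k(p)]+Kh(p)-h(p)&=D\big[p^2+cp(1-p)+R(p)\mathbf 1\{p>1/M\}\big]+o(D)\\&=D\big[u^2-R(p)\mathbf 1\{p\le1/M\}\big]+o(D)\\&\le Du^2+o(D),\end{aligned}$$
uniformly in $\pi$ and $a$. This proves the claim.

*Conclusion.* Fix $\delta>0$. For each integer $0\le j\le1/(b\delta)$, choose $u_j$ with $\Lambda(u_j)=(j+2)\delta$, and apply the claim at price $(j+1)\delta$. By (10), $u_j^2\le i_M(b)+b(j+2)\delta$. So for every $\lambda\in[j\delta,(j+1)\delta]$, that routine enforces $(\lambda,I+\beta\lambda)$ with
$$I=D\big(i_M(b)+2b\delta+o(1)\big).$$
For $\lambda\ge1/b=D/\beta$, the routine that never hops does so. Lemma 4 gives $\overline I\le I$. Let $\mu\to0$ and then $\delta\to0$, and combine with Theorem 1. □

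**PROOF OF THEOREM 3.** *The agent's bound.* With $W$ from Lemma 2, put
$$F_1(p)=\mathbb E\big((M-1)p-(1-p)W\big)^+.$$
For $p<1$ this equals $(1-p)\varphi(w)$, where $w=(M-1)p/(1-p)$. Hence, for $p\ge1/M$,
$$KF_1(p)=(1-p)\,\mathsf E_0\varphi(wL)=F_1(p)+\rho(1-p),$$
with the case $p=1$ following by continuity.

Let $J(p)$ be the KL-divergence of Bernoulli$(p)$ from Bernoulli$(1/M)$, and put $F_2(p)=J(\max\{p,1/M\})$. Fact 2 with two coordinates gives $KJ(p)-J(p)=Dp-k(p)$. Also $0\le J-F_2\le J(0)\le1/(M-1)$. So the convex function $F_3=(D/\rho)F_1+F_2$ satisfies
$$k+KF_3-F_3\ge D-\frac1{M-1}\qquad\text{on }[1/M,1].$$

To make it Lipschitz, let $\tilde F$ equal $F_3$ up to $p=1-1/M$ and follow its left tangent afterwards. The tail bound of Lemma 2 gives $\mathbb E[W;W<x]\le1+\log x$. The slope of the tangent is therefore at most
$$\lambda_M=\frac D\rho(M+2\log M)+2\log M.$$
The difference $F_3-\tilde F\ge0$ is largest at $p=1$, where it equals
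$$\frac D\rho(M-1)\,\mathbb P\big(W\ge(M-1)^2\big)+\log\frac M{M-1}=O(1/M).$$
Lemma 1 gives $G(\lambda_M)\ge D-O(1/M)$. Thus
$$I_*\ge D-\beta\lambda_M-O(1/M),\tag{11}$$
and the right side tends to $D(1-\kappa)$ when $\kappa\le1$.

*The target's bound.* Fix $\eta>0$. Choose $U>1$ such that the right derivative $\varphi'(U)=\mathbb P(W\le U)$ is at least $1/(1+\eta)$. For large $M$, we use the upper bound in Lemma 1 with
$$\tilde F(p)=(1+\eta)\lambda\,\varphi(Mp)/M.$$
Given $p$, let $q$ be the nearest point of $[1/M,U/M]$. Then $\lambda(p-q)^+\le\tilde F(p)-\tilde F(q)$. Put $w=Mq$ and $Z=1-q+qL$. Since $Z\ge1-q$,
$$\mathsf E_0[Z\varphi(wL/Z)]=\mathbb E(wL-ZW)^+\le(1-q)\Big[\varphi\Big(\frac w{1-q}\Big)+\rho\Big]\le\varphi(w)+wq+\rho.$$
It follows that
$$G(\lambda)\le\frac{\chi U^2}{M^2}+\frac{(1+\eta)\lambda}M\Big(\rho+\frac{U^2}M\Big).\tag{12}$$

Put $\lambda_0=\chi U^2/(\eta\rho M)$ and $\beta_0=(1+3\eta)\rho/M$. By (12) and Lemma 5, for large $M$ some routine enforces $(\lambda_0,\beta_0\lambda_0)$. Since $k\ge0$, it also enforces $(\lambda,\beta_0\lambda)$ for every $\lambda\ge\lambda_0$. The routine that never hops enforces $(\lambda,D)$, and
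$$\min\{D,\beta_0\lambda\}-\beta\lambda\le D(1-\beta/\beta_0)^+.$$
For $\lambda\le\lambda_0$, use Lemma 5 and $G(\lambda)-\beta\lambda\le\min\{I_*,G(\lambda_0)\}$. Lemma 4 now gives
$$\overline I\le\max\Big\{\min\{I_*,G(\lambda_0)\}+O(M^{-5/2}),\ \ D(1-\beta/\beta_0)^+\Big\},\tag{13}$$
where $G(\lambda_0)=O(M^{-2})$ by (12).

If $\kappa\le1$, let $M\to\infty$ and then $\eta\to0$ in (13). With (11) and Theorem 1, this proves (a).

If $\kappa>1$, fix $\eta$ with $1+3\eta<\kappa$. The second entry of (13) then vanishes for large $M$. Since $D/M^2\le I_*\le\overline I$, this proves (b). □

**PROOF OF THEOREM 4.** We display the dependence on $\mu$. There is a continuous function $\lambda(\mu)\ge0$ on $\mu\ne0$ with
$$G(\lambda(\mu),\mu)-\beta\lambda(\mu)\ge(1-\delta)I_*(\mu).\tag{14}$$
Indeed, by continuity a constant price works near each $\mu$. A partition of unity joins these choices, and concavity of $G$ preserves (14). Since the right side is positive, $\lambda(\mu)\le\mu^2/(2\beta)$.

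Divide time into epochs of length $n=\lceil\sqrt{\log\gamma}\,\rceil$. In the first $\lceil\sqrt n\,\rceil$ steps of each epoch, sample uniformly and set $Z_t=1$. Let $\tilde\mu$ be $M$ times the mean of these observations, rounded to the nearest nonzero multiple of $1/n$. For the rest of the epoch, run Capped Pursuit from a restart, tuned for $\tilde\mu$ at price $\lambda(\tilde\mu)$. The statistic $T_t$ carries over between epochs. The false alarm proof of Theorem 1 is unchanged.

Consider an epoch that begins after the change. Whatever the target does, the uniform samples are i.i.d. with density $(1-1/M)f_0+f_1/M$. So $\tilde\mu\to\mu$ in all moments, uniformly over histories and targets.

The function $\log Z$ is $|\tilde\mu|$-Lipschitz in $X$, and $|Y_t|\le\lambda(\tilde\mu)$. The $L^1$ distance between the two Gaussian densities is at most $|\tilde\mu-\mu|$. So the error in (9) from using the wrong mean is at most $(|\tilde\mu|+\lambda(\tilde\mu))|\tilde\mu-\mu|$. Replacing $\lambda(\tilde\mu)$ and $G(\lambda(\tilde\mu),\tilde\mu)$ by their values $\lambda$ and $G$ at $\mu$ adds errors that vanish as $\tilde\mu\to\mu$ and grow at most polynomially in $\tilde\mu$. Hence
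$$\mathbb E\Big[\sum_{\text{epoch}}\log Z_t+\lambda\cdot(\text{hops in the epoch})\ \Big|\ \text{past}\Big]\ge n(G-o(1)).$$

Let $N$ be the number of complete post-change epochs needed for their total of $\log Z_t$ to reach $\log\gamma$. Then $\tau-\nu\le(N+1)n$, and these epochs contain at most $\beta(N+1)n$ hops. Since $\log Z_t\le X_t^2/2$, the Cauchy–Schwarz inequality bounds the mean contribution of the last epoch by $O(n\sqrt{\mathbb EN})$. Optional stopping, applied first to truncations of $N$, gives
$$n(G-\beta\lambda-o(1))\,\mathbb EN\le\log\gamma+\beta\lambda n+O(n\sqrt{\mathbb EN}).$$
Thus $n(\mathbb EN+1)\le(1+o(1))\log\gamma/(G-\beta\lambda)$, and (14) finishes the proof. □

**PROOF OF PROPOSITION 2.** Use the routine that redraws its stream uniformly whenever it has just been sampled. Let $\psi(x)=x^2/(1+\chi x)$, which is convex with $\psi'(x)\le2x$. We bound the drift of $\sum_m\psi(\pi_m)$ when $\pi_a=p$.

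For an unsampled coordinate of mass $x>0$, the Bayes update increases the mean of $\psi$ by
$$x^2\,\mathsf E_0\Big[\frac1{Z+\chi x}-\frac1{1+\chi x}\Big]=\frac{x^2}{(1+\chi x)^2}\,\mathsf E_0\frac{(Z-1)^2}{Z+\chi x}.$$
Applying $Z\ge1-p$ to each side in turn bounds this by
$$\frac{x^2\min\{p,\chi p^2\}}{(1-p)(1+\chi x)^2}\le\frac{x\min\{p/\chi,p^2\}}{4(1-p)}.$$
The sum over unsampled coordinates is therefore at most $\psi(p)/2$.

The sampled coordinate is emptied, which removes $\psi(p)$. Spreading its mass $\hat p$ uniformly adds at most $2\hat p/M$. So the drift is at most $-\psi(p)/2+2p/M$.

Let $\bar p$ and $\bar\psi$ be the averages of $\mathbb Ep_t$ and $\mathbb E\psi(p_t)$ over $n$ steps. By Jensen's inequality and the drift bound,
$$\psi(\bar p)\le\bar\psi\le4\bar p/M+O(1/n).$$
For $M\ge8\chi$ this gives $\bar p\le8/M+o(1)$ and $\bar\psi\le32/M^2+o(1)$.

Now $\mathbb Ee_t\le\mathbb Ep_t$ and $k\le\chi(1+\chi)\psi$. So this one routine enforces $(\lambda,I+\beta\lambda)$ for every $\lambda$, with $I=32\chi(1+\chi)/M^2$, and it satisfies the evidence bound and the hop bound separately. In the proof of Lemma 4, use it in every block, with $n$ large enough that the $o(n)$ excess of hops and the hop at the block start total at most $\delta n$. No data-dependent choice of routine is then needed, so the target uses only the stated feedback. □
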